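# A logarithmic gap around the benchmark in sample problems with first order stochastic dominance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a first order stochastic dominance constraint on a compact interval. Its benchmark is the outcome of an incumbent decision, and both outcomes are evaluated on the same $N$ scenarios. We assume differentiability in the decision, continuity and moment conditions on the conditional distributions, and some downside risk in every feasible direction at every benchmark level. Under the uniform dominance condition, a segment of feasible decisions starts at the incumbent. We show that, with probability tending to one, the incumbent is nevertheless isolated in the sample feasible set. Its distance from the rest of this set is asymptotic to an explicit multiple of $(\log N)/N$, and we determine the shape of the set near the incumbent.

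Suppose also that the decision set is compact and that the incumbent is the unique solution and satisfies a first order growth condition. We then find the asymptotic cost of raising the benchmark by $\delta_N\to0$. The sample difference quotient converges to the true derivative of the optimal value if and only if $N\delta_N/\log N\to\infty$. The same cost, including its constant, is the asymptotic optimum among all decision rules with a distribution-free feasibility guarantee.

*Key words.* Stochastic programming, stochastic ordering, empirical approximation, sensitivity, large deviations.

## 1 Introduction

A random outcome $X$ dominates a benchmark $Y$ in the first order if $P[X\ge\eta]\ge P[Y\ge\eta]$ for every real $\eta$. Dentcheva and Ruszczyński [6] studied optimization problems in which this inequality is imposed on an interval $[a,b]$, $a<b$, for an outcome $X=g(z,V)$. Here $g:\mathbb R^n\times\mathbb R^s\to\mathbb R$ is continuous, $V$ is a random vector with law $\mu_0$, and the decision $z$ belongs to a closed convex set $Z$. Dentcheva, Henrion and Ruszczyński [4] proved Lipschitz-type stability of such problems with respect to a discrepancy distance, under a constraint qualification called differential uniform dominance. They also bounded the directional derivatives of the optimal value by means of dual utility functions.

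Only the marginal laws of $V$ and $Y$ enter these results. In applications, the benchmark is often the outcome of a decision $z^0\in Z$ which is already in use, such as an index portfolio [14, 15]. We therefore put $Y=g(z^0,V)$ and consider, for a premium $\delta\ge0$, the problem

$$
\begin{aligned}
\min\ & f(z)\\
\text{s.t. }& P[g(z,V)\ge\eta]\ge P[Y+\delta\ge\eta],\quad \eta\in[a,b],\\
& z\in Z .
\end{aligned}\tag{1}
$$

In the *sample problem*, both probabilities are computed with the empirical measure $\mu_N$ of independent copies $V_1,\dots,V_N$ of $V$.

For $\delta=0$ the incumbent $z^0$ is feasible under every distribution, with all constraints active. If uniform dominance holds at $z^0$, a segment of feasible decisions starts there. We ask what the sample problem retains of this segment, and of the derivative of the optimal value with respect to $\delta$. The estimates of [4] do not resolve distances below $N^{-1/2}$. The relevant scale turns out to be

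$$\ell_N=\frac{\log N}{N}.$$

For example, let $g(z,V)=V^1+zV^2$, $Z=[0,1]$, $z^0=0$ and $0<a<b<1$. Let $V^1$ be uniform on $[0,1]$, and let $V^2$ be an independent sign with $P[V^2=1]=q\in(1/2,1)$. All small $z>0$ are feasible in (1) for $\delta=0$. By Corollary 2.6 below, the infimum of the positive points feasible in the sample problem is asymptotic, in probability, to $\ell_N/(\sqrt q-\sqrt{1-q})^2$. For $q=0.6$ this is about $49.5\,\ell_N$.

In general, let $p$ be the density of $Y$, let $h=z-z^0$, and put

$$A_\pm=p(\eta)\,E\big[(\langle\nabla_zg(z^0,V),h\rangle-\delta)_\pm\,\big|\,Y=\eta\big].$$

The linearization of the true constraint is $A_+\ge A_-$. We assume regularity of the data and the absence of riskless improvements, as specified in (A1)–(A3) below. We prove that near the incumbent, and apart from the incumbent itself, the sample constraint is asymptotically

$$\sqrt{A_+}-\sqrt{A_-}\ \ge\ \sqrt{\ell_N},\qquad \eta\in[a,b].\tag{2}$$

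If, in addition, uniform dominance holds and $z^0$ is a strict solution in the sense of (B1)–(B2), then (2) determines the sample optimal value. It also determines the least cost at which any rule can meet the premium with a distribution-free guarantee.

Empirical approximations of dominance constraints of order two and higher are treated in [5, 10]. Those problems are convex, so a gap of this kind cannot occur. Tests with non-dominance as the null hypothesis go back to [12, 3], and the two crossing probabilities that we use also underlie the sequential tests for paired data in [2]. We are not aware of earlier results on the gap, on the constraint (2), or on the optimal constant for certifying a small step.

Several of our tools are classical. The scale $\ell_N$ is that of the Erdős–Rényi law [8], and the Chernoff exponent $(\sqrt{A_+}-\sqrt{A_-})^2$ is familiar from exact recovery in block models [1]. We average likelihood ratios over many locations, as in the detection of a short signal [7, 11, 16]. Selecting a candidate on one part of a sample and testing it on the other is standard; see [17, 18].

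Section 2 describes the sample feasible set, and section 3 treats the optimal value. In section 4 we obtain matching upper and lower bounds for rules with a feasibility guarantee.

## 2 Stability

### 2.1 Crossing Probabilities

We regard $Y=g(z^0,\cdot)$ as a function on $\mathbb R^s$. Let $T$ be the tangent cone to $Z$ at $z^0$. We write $x=(h,\delta)$ and $\|x\|=\|h\|+|\delta|$, and we set

$$\mathcal X=(Z-z^0)\times\mathbb R_+,\qquad K=T\times\mathbb R_+\supset\mathcal X .$$

The scenarios which cross the level $\eta$ upwards and downwards form the sets

$$E_+(x,\eta)=\{Y+\delta<\eta\le g(z^0+h,\cdot)\},\qquad E_-(x,\eta)=\{g(z^0+h,\cdot)<\eta\le Y+\delta\}.$$

Under a probability measure $\mu$, the feasible pairs in (1) are the elements of

$$\Phi(\mu)=\{x\in\mathcal X:\ \mu(E_+(x,\eta))\ge\mu(E_-(x,\eta))\ \text{ for all }\eta\in[a,b]\}.$$

We put $\#E=N\mu_N(E)$. A statement holds *with high probability* if it holds on an event whose probability tends to one as $N\to\infty$. The letter $C$ denotes constants independent of $N$.

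The following conditions are assumed throughout.

**(A1)** There are a continuous $D:\mathbb R^s\to\mathbb R^n$, a Borel function $L\ge\max(1,\|D\|)$, and a nondecreasing function $\omega$ with $\omega(0+)=0$, such that for all $v$ and all small $h$

$$|g(z^0+h,v)-Y(v)-\langle D(v),h\rangle|\le\omega(\|h\|)\,\|h\|\,L(v).$$

**(A2)** We have $\mu_0=\int_{\mathbb R}\pi_y\,dy$, where $\pi_y$ is a finite measure carried by $\{Y=y\}$. The map $y\mapsto\pi_y$ on $\mathbb R$ is weakly continuous at every point of $[a,b]$, and $\sup_y\int L^2d\pi_y<\infty$.

**(A3)** For every $\eta\in[a,b]$ we have $p(\eta):=\pi_\eta(\mathbb R^s)>0$, and $\pi_\eta\{\langle D,h\rangle<0\}>0$ for all nonzero $h\in T$.

Thus $\pi_y$ is $p(y)$ times the conditional law of $V$ given $Y=y$. Some condition like (A3) is needed, because a decision which improves on $z^0$ in every scenario is feasible for every sample.

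The assumptions hold in the example of section 1. They also hold when $g(z,v)=\langle z,v\rangle$, $V$ is nondegenerate normal, and $Z\subset\{z:\sum_iz_i=1\}$. Indeed, one may take $L(v)=1+\|v\|$, and no nonzero $h\in T$ is parallel to $z^0$, so $\langle h,V\rangle$ has positive conditional variance given $Y$.

Put $W_x=\langle D,h\rangle-\delta$ and define

$$A_\pm(x,\eta)=\int(W_x)_\pm\,d\pi_\eta,\qquad \Delta(x)=\min_{a\le\eta\le b}\Big(\sqrt{A_+(x,\eta)}-\sqrt{A_-(x,\eta)}\Big).$$

By (A2), these functions are continuous. They are positively homogeneous in $x$, of degrees $1$ and $1/2$, respectively. By (A3) and compactness, there are $c_0,C_0>0$ such that

$$A_-(x,\eta)\ge c_0\|x\|,\qquad A_\pm(x,\eta)\le C_0\|x\|,\qquad x\in K,\ \eta\in[a,b].\tag{3}$$

For small $x$, condition (A1) gives

$$E_\pm(x,\eta)\subset\{|Y-\eta|\le2\|x\|L\}.\tag{4}$$

With $C_1=4\sup_y\int L^2d\pi_y$, Markov's inequality yields, for $t>0$ and $M\ge1$,

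$$\mu_0\{|Y-\eta|\le tL,\ L\ge M\}=t\int\pi_{\eta-t\xi}\{L\ge\max(M,|\xi|)\}\,d\xi\le\frac{C_1t}{M}.\tag{5}$$

We enclose the crossing sets in brackets. For $t>0$, a unit vector $\bar x=(\bar h,\bar\delta)\in K$, $\eta\in[a,b]$ and $|\sigma|\le1$, put $\xi=(\eta-Y)/t$ and

$$B_+^\sigma=\{\bar\delta-\sigma L<\xi\le\langle D,\bar h\rangle+\sigma L\},\qquad B_-^\sigma=\{\langle D,\bar h\rangle-\sigma L<\xi\le\bar\delta+\sigma L\}.$$

The sets $B_+^\sigma$ and $B_-^{-\sigma}$ are disjoint, and both lie in $\{|Y-\eta|\le2tL\}$.

**Lemma 2.1** *For every $\gamma>0$ and every sufficiently small $\kappa>0$ there is $t_0>0$ such that, for all $t\le t_0$ and all $\bar x,\eta$ as above:*

(i) *if $x\in\mathcal X$, $\|x-t\bar x\|\le\kappa t$ and $|\eta'-\eta|\le\kappa t$, then $B_\pm^{-3\kappa}\subset E_\pm(x,\eta')\subset B_\pm^{3\kappa}$;*

(ii) *$|\mu_0(B_\pm^\sigma)-tA_\pm(\bar x,\eta)|\le\gamma t$ whenever $|\sigma|\le3\kappa$.*

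**Proof.** If $t$ is small enough that $2\omega(2t)\le\kappa$, then

$$\frac{g(z^0+h,\cdot)-\eta'}{t}=\langle D,\bar h\rangle-\xi+e,\qquad \frac{Y+\delta-\eta'}{t}=\bar\delta-\xi+e',$$

with $|e|,|e'|\le3\kappa L$. This gives (i).

By compactness, it suffices to prove (ii) along sequences $t_k\to0$, $\sigma_k\to0$, $\bar x_k\to\bar x$ and $\eta_k\to\eta$. We have

$$\frac{\mu_0(B_+^{\sigma_k})}{t_k}=\int\pi_{\eta_k-t_k\xi}\{\bar\delta_k-\sigma_kL<\xi\le\langle D,\bar h_k\rangle+\sigma_kL\}\,d\xi .$$

Suppose that $\xi\ne\bar\delta$ and that $\xi$ is not an atom of $\langle D,\bar h\rangle$ under $\pi_\eta$. Weak continuity and the uniform tightness of $L$ imply that the integrand tends to $\pi_\eta\{\bar\delta<\xi\le\langle D,\bar h\rangle\}$. The integrand is bounded by $C\min(1,\xi^{-2})$. Dominated convergence and Fubini's theorem give the limit $A_+(\bar x,\eta)$. The proof for $B_-^\sigma$ is the same. ∎

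In particular, with $m(h,\eta)=\int\langle D,h\rangle\,d\pi_\eta$, we have, uniformly in $\eta\in[a,b]$,

$$
\begin{aligned}
\mu_0(E_+(x,\eta))-\mu_0(E_-(x,\eta))&=A_+(x,\eta)-A_-(x,\eta)+o(\|x\|)\\
&=m(h,\eta)-\delta p(\eta)+o(\|x\|).
\end{aligned}\tag{6}
$$

This is the usual derivative of a probability function; compare [13]. The inequality in the differential uniform dominance condition [4, Definition 2.5(iii)] therefore takes the following form at $z^0$. We assume it only where stated.

**(A4)** There is $z^1\in Z$ with $m(z^1-z^0,\eta)>0$ for all $\eta\in[a,b]$.

By (6), it implies that $z^0+t(z^1-z^0)$ is feasible in (1), with $\delta=0$, for all small $t\ge0$.

### 2.2 Inner Estimate

For disjoint Borel sets $B,B'$ and numbers $\theta,c\ge0$, $\lambda\ge1$, the exponential Markov inequality gives

$$P[\#B\le\lambda\,\#B'+c]\le\exp\big(\theta c+N\mu_0(B)(e^{-\theta}-1)+N\mu_0(B')(e^{\lambda\theta}-1)\big).\tag{7}$$

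We use the following grid. Given $\kappa$ and $r$, let $t$ run through the numbers $r(1-\kappa/2)^i$, $i\ge0$, and let $\bar x$ run through a finite $\kappa/2$-net of the unit vectors of $K$. Every $x\in K$ with $0<\|x\|\le r$ is *represented* by a pair $(t,\bar x)$ such that

$$(1-\kappa/2)t\le\|x\|\le t,\qquad\|x-t\bar x\|\le\kappa t .$$

**Proposition 2.2** *For every $\varepsilon>0$ there is $r>0$ such that, for each fixed $c\ge0$, the following holds with high probability. Every $x\in\mathcal X$ with $0<\|x\|\le r$ and $\Delta(x)\ge\sqrt{\ell_N}+\varepsilon\sqrt{\|x\|}$ satisfies*

$$\sqrt{\#E_+(x,\eta)}-\sqrt{\#E_-(x,\eta)}>c\qquad\text{for all }\eta\in[a,b].\tag{8}$$

**Proof.** By (3), these points have $\|x\|\ge\ell_N/C_0$. They are therefore represented by $O(\log N)$ pairs $(t,\bar x)$, all with $t\ge\ell_N/C_0$. If $\kappa$ is small, uniform continuity of $\Delta$ on bounded sets shows that each of these pairs satisfies

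$$\Delta(\bar x)\ge\sqrt{\ell_N/t}+\varepsilon/2.\tag{9}$$

For each pair choose a $\kappa t$-net of $[a,b]$. Altogether we obtain $O(N)$ triples $(t,\bar x,\eta)$.

Fix a triple, and take $r\le t_0$ in Lemma 2.1. If (8) fails at a point represented by $(t,\bar x)$ and at a level within $\kappa t$ of $\eta$, then

$$\#B_+^{-3\kappa}\le(1+\kappa)\,\#B_-^{3\kappa}+(1+1/\kappa)c^2 .$$

Write $A_\pm=A_\pm(\bar x,\eta)$ and apply (7) with $e^\theta=\sqrt{A_+/A_-}$. By (3) and (9), $\theta$ is nonnegative and uniformly bounded. The probability of the last inequality is thus at most

$$C\exp\Big(-Nt\big[(\sqrt{A_+}-\sqrt{A_-})^2-C_2(\gamma+\kappa)\big]\Big),$$

where $C_2$ depends only on $c_0$ and $C_0$. Choose $\gamma$ and $\kappa$ so that $C_2(\gamma+\kappa)\le\varepsilon^2/8$. By (9), the bound is at most

$$C\exp(-\log N-Nt\varepsilon^2/8)\le CN^{-1-\varepsilon^2/(8C_0)}.$$

Summation over the triples completes the proof. ∎

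### 2.3 Outer Estimate

To exclude points, we modify $\mu_0$ near finitely many randomly placed levels. The modification will make all these points infeasible at once, but it will be undetectable from the sample. Put $\Lambda(u)=u\log u-u+1$, with $\Lambda(0)=1$.

**Lemma 2.3** *Fix $J\in\mathbb N$ and $\gamma\in(0,1)$. For each $N$, let $q_{jk}:\mathbb R^s\to[0,C]$, where $j\le J$ and $k\in\mathcal K_j$, be Borel functions such that the sets $\{q_{jk}\ne1\}$ are pairwise disjoint and*

$$\frac{\log|\mathcal K_j|}{\log N}\to1,\qquad\mu_0\{q_{jk}\ne1\}\le C\ell_N,\qquad\int\Lambda(q_{jk})\,d\mu_0\le(1-\gamma)\ell_N .$$

*For $\mathbf k\in\prod_j\mathcal K_j$, let $\mu^{\mathbf k}$ be the probability measure proportional to $\prod_jq_{jk_j}\,\mu_0$. Then the total variation distance between $\mu_0^{\otimes N}$ and the average of the measures $(\mu^{\mathbf k})^{\otimes N}$ tends to zero.*

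**Proof.** Fix $j$ and omit it from the notation. Put $c_k=\int q_k\,d\mu_0=1+O(\ell_N)$ and $R_k=\prod_{i\le N}q_k(V_i)/c_k$. Under the law $P_k$ with density $R_k$, the variable $\log R_k$ has variance $O(\log N)$ and mean

$$N\Big(\frac1{c_k}\int q_k\log q_k\,d\mu_0-\log c_k\Big)=N\int\Lambda(q_k)\,d\mu_0+O(N\ell_N^2)\le(1-\gamma)\log N+o(1).$$

Hence $P_k[R_k>N^{1-\gamma/2}]\to0$ uniformly in $k$.

Let $R_k'=R_k1_{\{R_k\le N^{1-\gamma/2}\}}$. Under $\mu_0^{\otimes N}$ we have $ER'_k\to1$ uniformly, and $E(R_k')^2\le N^{1-\gamma/2}$. For $k\ne l$, disjointness gives $\int q_kq_l\,d\mu_0=c_k+c_l-1$, so

$$ER_k'R_l'\le ER_kR_l=(1+O(\ell_N^2))^N=1+o(1).$$

The average of the $R'_k$ therefore has mean tending to one and variance tending to zero. Since $E(R_k-R'_k)\to0$ uniformly, the average $\bar R_j$ of the $R_k$ tends to one in probability.

Finally, disjointness gives $\int\prod_jq_{jk_j}d\mu_0=(1+O(\ell_N^2))\prod_jc_{jk_j}$. The density of the average measure is thus $(1+o(1))\prod_j\bar R_j$. It tends to one in probability and has mean one, so it converges in $L^1$. ∎

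Define

$$\Gamma_N(\varepsilon,r)=\big\{x\in\mathcal X:\ 0<\|x\|\le r,\ \ \Delta(x)<\sqrt{\ell_N}-\varepsilon\sqrt{\|x\|}\big\}.$$

**Proposition 2.4** *For every $\varepsilon>0$ there are $r>0$ and, for large $N$, finite families $\mathcal M_N$ of probability measures within total variation distance $C\ell_N$ of $\mu_0$, such that:*

(i) *the distance in total variation between $\mu_0^{\otimes N}$ and the average of $\mu^{\otimes N}$ over $\mathcal M_N$ tends to zero;*

(ii) *$\Gamma_N(\varepsilon,r)\cap\Phi(\mu)=\emptyset$ for every $\mu\in\mathcal M_N$;*

(iii) *for samples from $\mu_0$, we have $\Gamma_N(\varepsilon,r)\cap\Phi(\mu_N)=\emptyset$ with high probability.*

**Proof.** Put $\rho_2=4/\varepsilon^2$ and $M=(\log N)^2$, and fix $0<\rho_1<\min(\rho_2,1/(8C_1))$. We call a point of $\Gamma_N(\varepsilon,r)$ *small* if $\|x\|\le\rho_1\ell_N$, *large* if $\|x\|\ge\rho_2\ell_N$, and *intermediate* otherwise.

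*Step 1: factors for intermediate points.* For these points, $x/\ell_N$ belongs to the compact set

$$S=\{x'\in K:\ \rho_1\le\|x'\|\le\rho_2,\ \Delta(x')\le1-\varepsilon\sqrt{\rho_1}\}.$$

Fix $x'\in S$ and a level at which $A_\pm=A_\pm(x',\eta)$ satisfy $\sqrt{A_+}-\sqrt{A_-}<1$. There is $\theta\ge0$ such that

$$e^{-\theta}A_+<e^\theta A_-,\qquad\Lambda(e^{-\theta})A_++\Lambda(e^\theta)A_-<1 .$$

Indeed, if $A_+<A_-$, take $\theta=0$. Otherwise take $\theta$ slightly larger than $\frac12\log(A_+/A_-)$, which is finite by (3). At this value the second expression equals $(\sqrt{A_+}-\sqrt{A_-})^2$.

Both inequalities persist on a nondegenerate closed interval $I\subset[a,b]$. Consider the brackets with $t=\|x'\|\ell_N$ and $\bar x=x'/\|x'\|$. By Lemma 2.1, there are $\gamma,\kappa>0$ such that, for all large $N$ and all $\eta\in I$,

$$e^{-\theta}\mu_0(B_+^{3\kappa})-e^\theta\mu_0(B_-^{-3\kappa})\le-\gamma\ell_N,\tag{10}$$

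$$\Lambda(e^{-\theta})\mu_0(B_+^{3\kappa})+\Lambda(e^\theta)\mu_0(B_-^{-3\kappa})\le(1-\gamma)\ell_N.\tag{11}$$

Define the *factor at $\eta$* to be $e^{-\theta}$ on $B_+^{3\kappa}\cap\{L\le M\}$, to be $e^\theta$ on $B_-^{-3\kappa}\cap\{L\le M\}$, and to be $1$ elsewhere. We call the open ball of radius $\kappa\|x'\|$ about $x'$ a *cell*. Finitely many cells cover $S$.

*Step 2: factors for small points.* Fix a unit vector $\bar x\in K$. By (3) and (A2), there are $\gamma\in(0,1)$, $M_0\ge1$ and a nondegenerate interval $I\subset[a,b]$ such that

$$G=\{W_{\bar x}<-3\gamma,\ L\le M_0\}\quad\text{satisfies}\quad\pi_y(G)\ge\gamma,\quad y\in I.$$

Here the cell is the open ball of radius $\gamma/M_0$ about $\bar x$. If $x$ is small, $x/\|x\|$ lies in this cell and $N$ is large, then (A1) gives

$$g(z^0+h,\cdot)\le Y+\delta-\gamma\|x\|\quad\text{on }G.\tag{12}$$

The factor at $\eta\in I$ is now $0$ on $\{|Y-\eta|\le4\rho_1\ell_NL,\ L\le M\}\setminus G$, and $1$ elsewhere. By (5), the integral of $\Lambda$ of this factor is at most $4C_1\rho_1\ell_N\le\ell_N/2$. Finitely many such cells cover the unit vectors of $K$.

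*Step 3: the measures.* Number the cells of both kinds by $j=1,\dots,J$. Shrink their intervals to pairwise disjoint nondegenerate closed intervals $I_j$. In the middle third of $I_j$, place levels $\eta_{jk}$ at spacing $\ell_N(\log N)^3$. Their number is of order $N/(\log N)^4$.

Let $q_{jk}$ be the factor of cell $j$ at $\eta_{jk}$. It differs from $1$ only on a set of measure $O(\ell_N)$, on which

$$L\le M,\qquad|Y-\eta_{jk}|\le C\ell_NM.\tag{13}$$

For large $N$ these sets are disjoint. By (11) and Step 2, Lemma 2.3 applies. We take $\mathcal M_N$ to be the family of the measures $\mu^{\mathbf k}$ and obtain (i). The normalizing constants are $1+O(\ell_N)$, and the distance from each $\mu^{\mathbf k}$ to $\mu_0$ is $O(\ell_N)$.

*Step 4: exclusion of intermediate and small points.* Fix $\mu=\mu^{\mathbf k}$ and write $\eta_j=\eta_{jk_j}$. In this step the sample is drawn from $\mu$, and all estimates are uniform in $\mathbf k$. The sets used for cell $j$ lie in $\{|Y-\eta_j|\le C\ell_NL\}$. By (13), the factors of the other cells equal $1$ on them.

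Let $j$ be a cell from Step 1. By (5), the part $\{L>M\}$ of the brackets at $\eta_j$ has measure $O(\ell_N/M)$. Thus (10) gives

$$\mu(B_+^{3\kappa})-\mu(B_-^{-3\kappa})\le-\gamma\ell_N/2 .$$

Both measures are $O(\ell_N)$, so Chebyshev's inequality yields $\#B_+^{3\kappa}<\#B_-^{-3\kappa}$ with probability $1-O(1/\log N)$. By Lemma 2.1(i), all $x$ with $x/\ell_N$ in this cell are infeasible under $\mu$. On the event just described, they are also infeasible under $\mu_N$.

Let $j$ be a cell from Step 2, and let $x$ be a small point whose direction lies in it. For $\eta'\in[\eta_j,\eta_j+2\rho_1\ell_N]$, relations (4) and (12) give

$$E_+(x,\eta')\subset\{|Y-\eta_j|\le4\rho_1\ell_NL\}\setminus G=:F .$$

The part of $F$ on which $L\le M$ is $\mu$-null. Therefore (4) and (5) imply

$$\mu(F)=O(\ell_N/M),\qquad\mu(E_+(x,\eta_j))=O(\|x\|/M).$$

On the other hand, (12) shows that $E_-(x,\eta_j)$ contains $G\cap\{\eta_j\le Y+\delta<\eta_j+\gamma\|x\|\}$. This set has $\mu$-measure at least $\gamma^2\|x\|/2$. Hence $x\notin\Phi(\mu)$ for large $N$.

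With high probability, no scenario lies in $F$, because $N\mu(F)=O(1/\log N)$. Also with high probability, some $V_i\in G$ has $Y(V_i)\in[\eta_j,\eta_j+\rho_1\ell_N]$, because the expected number of such scenarios is of order $\log N$. Neither event depends on $x$. When both occur, the level $\eta'=Y(V_i)+\delta$ satisfies

$$\#E_+(x,\eta')=0<\#E_-(x,\eta').$$

We have proved (ii) for intermediate and small points. We have also shown that, under the average measure, all these points are infeasible for $\mu_N$ with high probability. By (i), the same is true under $\mu_0^{\otimes N}$.

*Step 5: large points.* These points satisfy $\Delta(x)\le-\frac\varepsilon2\sqrt{\|x\|}$. By uniform continuity, there is $d>0$, independent of $x$ and $N$, such that

$$\sqrt{A_-(x,\eta)}-\sqrt{A_+(x,\eta)}\ge\tfrac\varepsilon3\sqrt{\|x\|}$$

on some subinterval of $[a,b]$ of length $d$. Choose $\eta$ in this interval at distance at least $d'=d/(2J+2)$ from all the $\eta_j$. If $r$ is small, (6) gives

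$$\mu_0(E_-(x,\eta))-\mu_0(E_+(x,\eta))\ge\varepsilon^2\|x\|/10 .$$

If $\|x\|\le d'/(4M)$, then (4) and (13) show that $\mu$ is a constant multiple of $\mu_0$ on both crossing sets. If $\|x\|>d'/(4M)$, then replacing $\mu_0$ by $\mu$ changes the difference by $O(\ell_N)=o(\|x\|)$. In both cases $x\notin\Phi(\mu)$, which completes the proof of (ii).

Finally, the large points are represented by $O(\log N)$ grid pairs with $t\ge\rho_2\ell_N$. For small $\kappa$, these pairs have $\Delta(\bar x)\le-\varepsilon/3$. For each pair take a level attaining $\Delta(\bar x)$. If $\kappa$ and $r$ are small enough, Lemma 2.1 gives

$$\sqrt{\mu_0(B_-^{-3\kappa})}-\sqrt{\mu_0(B_+^{3\kappa})}\ge\tfrac\varepsilon4\sqrt t .$$

Optimizing $\theta$ in (7), with $\lambda=1$ and $c=0$, we obtain

$$P[\#B_-^{-3\kappa}\le\#B_+^{3\kappa}]\le e^{-Nt\varepsilon^2/16}\le N^{-1/4}.$$

A union bound and Lemma 2.1(i) complete the proof of (iii). ∎

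Propositions 2.2 and 2.4 give the precise form of (2). It covers all distances from $0$ to a fixed radius simultaneously.

**Theorem 2.5** *Assume (A1)–(A3). For every $\varepsilon>0$ there is $r>0$ such that, with high probability, all $x\in\mathcal X$ with $0<\|x\|\le r$ satisfy*

$$\Delta(x)\ge\sqrt{\ell_N}+\varepsilon\sqrt{\|x\|}\ \ \Longrightarrow\ \ x\in\Phi(\mu_N)\ \ \Longrightarrow\ \ \Delta(x)\ge\sqrt{\ell_N}-\varepsilon\sqrt{\|x\|}.\tag{14}$$

**Corollary 2.6** *Assume (A1)–(A4), and put $\Delta^*=\max\{\Delta(h,0):h\in T,\ \|h\|=1\}$. Then $\Delta^*>0$ and*

$$\frac N{\log N}\,\inf\{\|h\|:\ h\ne0,\ (h,0)\in\Phi(\mu_N)\}\ \longrightarrow\ \frac1{(\Delta^*)^2}\quad\text{in probability.}$$

**Proof.** Positivity follows from (A4). By (14), with high probability every feasible $(h,0)$ with $0<\|h\|\le r$ satisfies $(\Delta^*+\varepsilon)\sqrt{\|h\|}\ge\sqrt{\ell_N}$.

Conversely, let $h^*$ attain $\Delta^*$ and let $\lambda>1$. Since $Z$ is convex, there are $h_N\in Z-z^0$ with $h_N/\ell_N\to\lambda h^*/(\Delta^*)^2$. For small $\varepsilon$ and large $N$, the points $(h_N,0)$ satisfy the first inequality in (14). ∎

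## 3 Sensitivity of the Optimal Value

### 3.1 The Limit Problem

Put $\bar f(h)=f(z^0+h)-f(z^0)$. In this section we assume (A1)–(A4) and the following two conditions.

**(B1)** The set $Z$ is compact, $f$ is continuous, and $\bar f(h)=f'(h)+o(\|h\|)$, where $f'$ is continuous and positively homogeneous.

**(B2)** The point $z^0$ is the unique solution of (1) for $\delta=0$. Moreover, $f'(h)>0$ for every nonzero $h\in T$ such that $m(h,\cdot)\ge0$ on $[a,b]$.

The second part of (B2) is the usual first order sufficient condition. For compact $Z$, both conditions hold, for example, when $f$ is a transaction cost given by any norm of $z-z^0$.

The optimal value, measured from $f(z^0)$, is

$$\varphi(\mu,\delta)=\inf\{\bar f(h):(h,\delta)\in\Phi(\mu)\}.$$

We compare it with

$$\psi(\delta,\ell)=\min\{f'(h):\ h\in T,\ \Delta(h,\delta)\ge\sqrt\ell\},\qquad\delta,\ell\ge0.\tag{15}$$

After squaring, the constraint in (15) becomes

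$$m(h,\eta)\ge\delta p(\eta)+\ell+2\sqrt{\ell\,A_-((h,\delta),\eta)},\qquad\eta\in[a,b].\tag{16}$$

For $\ell=0$ and differentiable $f$, this is the linearized problem [4, (29)] for a shift of the benchmark. Its dual gives the sensitivity formula in terms of utility functions. The last two terms of (16) describe the effect of sampling.

**Lemma 3.1**

(i) *If $(\delta,\ell)\ne0$, $h$ is feasible in (15), and $1\le\lambda'<\lambda$, then $\Delta(\lambda h,\delta)>\sqrt{\lambda'\ell}$.*

(ii) *Problem (15) has a nonempty compact solution set. The function $\psi$ is continuous, positively homogeneous, and positive away from the origin. Moreover,*

$$\psi(\delta,\ell)\ge\Big(\delta+\frac{\ell}{\max_{[a,b]}p}\Big)\psi(1,0).\tag{17}$$

**Proof.** The function $\Delta$ is nonincreasing in $\delta$, so $\Delta(\lambda h,\delta)\ge\Delta(\lambda h,\lambda\delta)\ge\sqrt{\lambda\ell}$. This proves (i) for $\ell>0$. For $\ell=0$, use $m(\lambda h,\eta)-\delta p(\eta)\ge(\lambda-1)\delta p(\eta)>0$.

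By (A4) and (3), large multiples of $z^1-z^0$ satisfy (16). All feasible points lie in the closed cone $\{h\in T:m(h,\cdot)\ge0\}$. On this cone $f'(h)\ge c\|h\|$ for some $c>0$, by (B2). This gives existence and compactness of the solutions, and lower semicontinuity of $\psi$. Positivity follows because $h=0$ is infeasible when $(\delta,\ell)\ne0$.

Homogeneity follows from that of $f'$ and $\Delta$. Upper semicontinuity follows from (i) away from the origin, and then at the origin by homogeneity. Finally, (16) implies $m(h,\eta)\ge(\delta+\ell/\max p)\,p(\eta)$, which gives (17). ∎

**Lemma 3.2**

(i) *Let $x_k=(h_k,\delta_k)\in\mathcal X\setminus\{0\}$ tend to zero, let $l_k\ge0$ and $s_k=\delta_k+l_k>0$, and let $(\delta_k,l_k)/s_k\to(\delta,\ell)$. Suppose that*

$$\Delta(x_k)\ge\sqrt{l_k}-o(\|x_k\|^{1/2}),\qquad\bar f(h_k)\le Cs_k .$$

*Then $h_k/s_k$ is bounded, and its accumulation points are feasible in (15).*

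(ii) *For every $\zeta\in(0,1)$ there are $\varepsilon,r>0$ with the following property. If $x=(h,\delta)\in\mathcal X$, $0<\|x\|\le r$, $\ell\ge0$, $\delta+\ell>0$ and $\bar f(h)\le(1-\zeta)\psi(\delta,\ell)$, then $\Delta(x)<\sqrt\ell-\varepsilon\sqrt{\|x\|}$.*

**Proof.** Suppose that $\|h_k\|/s_k\to\infty$ along a subsequence. An accumulation point $\bar h$ of $h_k/\|h_k\|$ along it satisfies $\Delta(\bar h,0)\ge0$ and $f'(\bar h)\le0$, contrary to (B2). Hence $h_k/s_k$ is bounded. Dividing the inequality for $\Delta$ by $\sqrt{s_k}$ proves (i).

If (ii) fails, take counterexamples with $\varepsilon=r=1/k$ and apply (i) to a subsequence. We obtain $(\delta,\ell)\ne0$ and a point $h$ feasible in (15) with $f'(h)\le(1-\zeta)\psi(\delta,\ell)$. This is impossible, because $\psi(\delta,\ell)>0$. ∎

**Lemma 3.3** *For every $r>0$ there are $\gamma>0$ and finitely many Borel sets with the following property. If a probability measure $\mu$ differs from $\mu_0$ by at most $\gamma$ on each of these sets, then every $(h,\delta)\in\Phi(\mu)$ with $\bar f(h)\le\gamma$ satisfies $\|h\|<r$.*

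**Proof.** By (B2), each point $z$ of the compact set $\{z\in Z:\|z-z^0\|\ge r,\ f(z)\le f(z^0)\}$ has a level $\eta\in[a,b]$ with $\mu_0\{g(z,\cdot)\ge\eta\}<\mu_0\{Y\ge\eta\}$. As $\rho\downarrow0$, the closed sets

$$\Big\{v:\ \max_{z'\in Z,\ \|z'-z\|\le\rho}g(z',v)\ge\eta\Big\}$$

decrease to $\{g(z,\cdot)\ge\eta\}$. The strict inequality therefore holds for one of them.

Choose a finite cover by the corresponding open balls, and take these closed sets together with the sets $\{Y\ge\eta\}$. For small $\gamma$, the balls also cover $\{z\in Z:\|z-z^0\|\ge r,\ f(z)\le f(z^0)+\gamma\}$, and the strict inequalities persist under $\mu$. It remains to note that $\{Y\ge\eta\}\subset\{Y+\delta\ge\eta\}$. ∎

### 3.2 Asymptotics of the Optimal Value

**Theorem 3.4** *Assume (A1)–(A4) and (B1)–(B2). Then $\varphi(\mu_0,\delta)/\delta\to\psi(1,0)$ as $\delta\downarrow0$. For $\delta=0$, the incumbent is the unique solution of the sample problem with high probability. For every sequence of positive numbers $\delta_N\to0$,*

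$$\frac{\varphi(\mu_N,\delta_N)}{\psi(\delta_N,\ell_N)}\longrightarrow1\quad\text{in probability.}\tag{18}$$

**Proof.** We begin with the lower bound. Fix $\zeta\in(0,1)$, and choose $\varepsilon$ and $r$ so that Lemma 3.2(ii) and Theorem 2.5 both apply. Define

$$Q_N=\{(h,\delta)\in\mathcal X\setminus\{0\}:\ \delta\le\delta_N,\ \bar f(h)\le(1-\zeta)\psi(\delta,\ell_N)\}.\tag{19}$$

By Lemma 3.3, applied with $r/2$, and the law of large numbers, all points of $Q_N\cap\Phi(\mu_N)$ have norm at most $r$ with high probability. By Lemma 3.2(ii) they then belong to $\Gamma_N(\varepsilon,r)$. Hence

$$Q_N\cap\Phi(\mu_N)=\emptyset\quad\text{with high probability.}\tag{20}$$

This proves the lower bound in (18) and the assertion for $\delta=0$.

For the upper bound put $s_N=\delta_N+\ell_N$. It suffices to consider subsequences along which $(\delta_N,\ell_N)/s_N\to(\delta,\ell)$. Let $h$ solve (15), let $\lambda>1$, and choose $h_N\in Z-z^0$ with $h_N/s_N\to\lambda h$. By Lemma 3.1(i), the points $(h_N,\delta_N)$ satisfy the first inequality in (14) for some $\varepsilon>0$ and all large $N$. They are thus feasible with high probability, and $\bar f(h_N)/\psi(\delta_N,\ell_N)\to\lambda$. Letting $\lambda\downarrow1$ gives (18).

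For the true problem, use the same two arguments with $\ell=0$ and with (6) in place of (14). Indeed, (6) implies that points of $\Phi(\mu_0)$ satisfy $\Delta(x)\ge-o(\|x\|^{1/2})$. It also implies that, for each $\varepsilon>0$, all sufficiently small $x\in\mathcal X$ with $\Delta(x)\ge\varepsilon\|x\|^{1/2}$ belong to $\Phi(\mu_0)$. ∎

**Corollary 3.5** *Under the assumptions of Theorem 3.4, the sample optimal value has a jump at $\delta=0$:*

$$\frac N{\log N}\Big(\lim_{\delta\downarrow0}\varphi(\mu_N,\delta)-\varphi(\mu_N,0)\Big)\longrightarrow\psi(0,1)>0\quad\text{in probability.}$$

*The quotient $[\varphi(\mu_N,\delta_N)-\varphi(\mu_N,0)]/\delta_N$ converges in probability to the true derivative $\psi(1,0)$ if and only if $N\delta_N/\log N\to\infty$.*

**Proof.** With high probability $\varphi(\mu_N,0)=0$. The lower bound for the jump follows from (20). The upper bound follows from monotonicity in $\delta$ and from (18) with $\delta_N=o(\ell_N)$. By (18), the quotient is asymptotic in probability to $\psi(1,\ell_N/\delta_N)$. By continuity and (17), this tends to $\psi(1,0)$ exactly when $\ell_N/\delta_N\to0$. ∎

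## 4 Decisions with a Feasibility Guarantee

One might hope to close the gap by replacing the sample problem with a better method. We show that this is impossible if feasibility is to be guaranteed without smoothness assumptions on the unknown distribution.

A *rule* is a measurable, possibly randomized, map from samples of size $N$ to points $\hat x_N\in\mathcal X$. Returning $0$ means keeping the incumbent and claiming no premium. For $\beta\in(0,1)$, a rule is *$\beta$-safe* on a class of distributions if, for every $\mu$ in the class, samples from $\mu$ give $\hat x_N\notin\Phi(\mu)$ with probability at most $\beta$.

### 4.1 Upper Bound

Fix $\zeta\in(0,1/3)$ and $\delta_N>0$. Put $\lambda=1/(1-2\zeta)$, $N_1=\lceil\zeta N\rceil$ and $N_2=N-N_1$. Consider the following rule.

1. Solve the sample problem for the first $N_1$ scenarios with premium $\delta_N/\zeta$. Return $0$ if it is infeasible. Otherwise let $z^0+h'$ be a solution. It can be selected measurably, since the solution sets are compact and have a Borel graph.
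2. Put $x=(\lambda\zeta h',\delta_N)$. This point lies in $\mathcal X$, because $\lambda\zeta<1$.
3. Return $x$ if (8) holds for the remaining $N_2$ scenarios with $c=\sqrt{2\log(1/\beta)}$. Otherwise return $0$.

**Theorem 4.1** *Assume (A1)–(A4) and (B1)–(B2), and let $\delta_N\to0$. For every $N\ge2$, this rule is $\beta$-safe on the class of all probability measures on $\mathbb R^s$. For samples from $\mu_0$ it returns, with high probability, a point $(\hat h_N,\delta_N)$, and*

$$\frac{\bar f(\hat h_N)}{\psi(\delta_N,\ell_N)}\longrightarrow\frac1{1-2\zeta}\quad\text{in probability.}$$

**Proof.** Let the sample come from an arbitrary $\mu$, and condition on its first part. If $x\notin\Phi(\mu)$, fix a level with $\mu(E_+)<\mu(E_-)$. Given $k=\#E_++\#E_-$ in the second part, $\#E_+$ is binomial with success probability below $1/2$. Acceptance requires $k\ge1$ and $\#E_+-\#E_->c\sqrt k$. By Hoeffding's inequality [9], this has probability at most $e^{-c^2/2}=\beta$.

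Now let the sample come from $\mu_0$. Pass to a subsequence along which $(\delta_N,\ell_N)/s_N\to(\delta,\ell)$, where $s_N=\delta_N+\ell_N$. Let $H^*$ be the solution set of (15) for this limit. Note that $\ell_{N_1}\sim\ell_N/\zeta$ and $\ell_{N_2}\sim\ell_N/(1-\zeta)$.

By Theorem 3.4 and Lemma 3.3, the point $x'=(h',\delta_N/\zeta)$ exists with high probability, and in probability

$$x'\to0,\qquad\zeta\bar f(h')/s_N\to\psi(\delta,\ell).$$

By Theorem 2.5, $(\sqrt{\ell_{N_1}}-\Delta(x'))_+/\|x'\|^{1/2}\to0$ in probability. Applying Lemma 3.2(i) along almost surely convergent subsequences, we conclude that the distance from $\zeta h'/s_N$ to $H^*$ tends to zero in probability.

Since $\lambda>1/(1-\zeta)$, Lemma 3.1(i) gives $\Delta(\lambda h,\delta)>\sqrt{\ell/(1-\zeta)}$ on the compact set $H^*$. Thus, for some $\varepsilon>0$ and with high probability,

$$\Delta(x)\ge\sqrt{\ell_{N_2}}+\varepsilon\sqrt{\|x\|}.$$

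Proposition 2.2, applied to the second part of the sample, shows that $x$ is accepted with high probability. Finally, $\bar f(\lambda\zeta h')/s_N\to\lambda\psi(\delta,\ell)$ in probability. ∎

### 4.2 Lower Bound

The lower bound applies even to rules which know $\mu_0$ and need only be safe in a shrinking neighborhood of it.

**Theorem 4.2** *Assume (A1)–(A3). Let $t_N/\ell_N\to\infty$, and let $\hat x_N$ be $\beta$-safe on the total variation ball of radius $t_N$ about $\mu_0$. Then for every $\varepsilon>0$ there is $r>0$ such that, for samples from $\mu_0$,*

$$\limsup_{N\to\infty}P[\hat x_N\in\Gamma_N(\varepsilon,r)]\le\beta .$$

*If (A4) and (B1)–(B2) hold as well, then for every $\zeta\in(0,1)$ and every positive sequence $\delta_N\to0$,*

$$\limsup_{N\to\infty}P\big[\hat x_N=(h,\delta)\ne0,\ \ \delta\le\delta_N,\ \ \bar f(h)\le(1-\zeta)\psi(\delta,\ell_N)\big]\le\beta .$$

**Proof.** For large $N$, the family $\mathcal M_N$ of Proposition 2.4 lies in the given ball. By part (ii) of that proposition and safety, the event $\hat x_N\in\Gamma_N(\varepsilon,r)$ has probability at most $\beta$ under each $\mu\in\mathcal M_N$. Averaging over $\mathcal M_N$ and using part (i) gives the first assertion.

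For the second, choose $\varepsilon$ and $r$ so that Lemma 3.2(ii) and Proposition 2.4 both apply. Lemma 3.3 applies to every $\mu\in\mathcal M_N$ for large $N$. As in the proof of (20), the set $Q_N$ in (19) is therefore disjoint from $\Phi(\mu)$ for all these $\mu$. The same averaging argument completes the proof. ∎

The discrepancy of [4] is bounded by total variation, so Theorem 4.2 also covers rules which are safe on discrepancy balls of radius $t_N$.

As a final consequence, take $Z$ compact, $f(z)=\|z-z^0\|$ and $\delta_N=o(\ell_N)$. Then $\psi(0,1)=(\Delta^*)^{-2}$. By Theorems 4.1 and 4.2, the gap $(\Delta^*)^{-2}(\log N)/N$ of Corollary 2.6 is also, asymptotically, the length of the shortest step from the incumbent whose dominance can be certified from $N$ scenarios.
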